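\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\Vm}{V^{\mathrm{mix}}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ent}{\mathrm{h}}
\newcommand{\Fis}{\mathcal{I}}

\begin{document}
\begin{center}
{\Large\textbf{The Cost of Mixtures in Importance Sampling for Several Rare Events}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
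\end{center}

\begin{abstract}
When the probabilities of $K$ events are estimated from one sample, the usual auxiliary density is a mixture of the $K$ conditional densities. We determine how much the best such mixture can lose against the best of all densities, for the largest relative variance. For arbitrary events the worst loss is a factor $\sqrt K/2+O(1)$. For half-spaces under a Gaussian law in dimension $d$, we find its exact exponent as $K$ and $d$ grow in any proportion. The loss is $K^{1/3+o(1)}$ when $\log K\ll d$ and $2^{(1+o(1))d/2}$ when $\log K\gg d$, and a cubic equation gives it in between. The upper bound is uniform in the probabilities of the events. It rests on a sharp inequality between the R\'enyi capacities of orders two and infinity of strongly log-concave densities, for which random spherical codes are asymptotically extremal.
\end{abstract}

\section{Introduction}\label{sec:intro}

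A system with many failure modes is often assessed mode by mode, from a common set of simulations. The inputs $X\in\R^d$ have a density $f$, the modes are events $A_1,\dots,A_K$, and each probability $p_k:=\Prob_f(X\in A_k)$ is wanted with a small relative error. Importance sampling (IS) from the conditional density $f_k:=f\ind_{A_k}/p_k$ has zero variance for the $k$-th mode. It is therefore natural to serve all the modes with a mixture $\sum_k\alpha_kf_k$.

Beh and Morio \cite{BM26} recently identified the density that minimises the largest of the $K$ relative variances. It is proportional to a weighted quadratic mean $(\sum_kw_kf_k^2)^{1/2}$. They proved that it is a mixture when the events are disjoint or nested. For two Gaussian half-spaces they found the equal mixture to be within $0.014\%$ of the optimum, and they describe this mixture as essentially optimal. This leads to the question of the present paper. \emph{Once its weights are chosen as well as possible, how far from optimal can a mixture be, and does Gaussian geometry limit the loss?}

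Earlier work on mixtures compares them with each other or with a zero-variance density. Owen and Zhou \cite{OZ00} bound their variance by that of a component, He and Owen \cite{HO14} optimise their weights, and Demange-Chryst, Bachoc and Morio \cite{DBM23} combine them with control variates for several expectations. For the single probability of $\bigcup_kA_k$, the mixture sampler of Karp and Luby \cite{KL83} has relative variance at most $(K+K^{-1}-2)/4$, by a result of Owen, Maximov and Chertkov \cite{OMC19}. Our question differs in that the benchmark has a nonzero variance, which depends on the same overlaps as that of the mixture.

The question also has a counterpart in information theory. The minimax second moment is the exponential of the R\'enyi capacity of order two \cite{Sib69,Nak19}. We will see that the best mixture is governed by the capacity of order infinity, that is, by Shtarkov's integral \cite{Sht87}. Yagli, Altu\u{g} and Verd\'u \cite{YAV18} computed these capacities asymptotically for the multinomial model. Mourtada \cite{Mou23} determined those of orders one and infinity, up to constant factors, for any set of Gaussian means. Such factors multiply the exponents studied here, so we need an exact comparison between two orders. We know of none in the literature. The closest tool is a convexity theorem of Chen \cite{Che23}, discussed in Remark~\ref{rem:chen}.

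\paragraph{Main result in brief.} We call regret of mixtures the ratio of the largest relative variance under the best mixture to that under the best density. It is the factor by which the sample size has to be increased. For $K$ half-spaces of probability at most $1/2$ under $\mathcal N(0,I_d)$, the worst regret is $R(K,d)^{1+o(1)}$ as $K,d\to\infty$, where
\begin{equation}\label{eq:R}
R(K,d):=\Big\{\frac{(1+z)^2(2-z)}{2}\Big\}^{d/2}\quad\text{and $z\in(0,1)$ solves}\quad\frac{(1+z)^2(2-z)}{2(1-z)^3}=K^{2/d}
\end{equation}
(Theorem~\ref{thm:main}). Table~\ref{tab:summary} places this result among the others.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
estimated quantities & worst regret of mixtures & reference\\
\midrule
disjoint or nested events & $1$ & \cite{BM26}\\
events of equal probability & $(\sqrt K+1)/2$ & Theorem~\ref{thm:general}\\
any events or nonnegative functions & between $(\sqrt K+1)/2$ and $\sqrt K/2+3$ & Theorem~\ref{thm:general}\\
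Gaussian half-spaces, $K,d\to\infty$ & $R(K,d)^{1+o(1)}$ & Theorem~\ref{thm:main}\\
\qquad with $\log K\ll d$ & $K^{1/3+o(1)}$ & \\
\qquad with $\log K\gg d$ & $2^{(1+o(1))d/2}$ & \\
\bottomrule
\end{tabular}
\caption{Worst regret of the best mixture for $K$ quantities.}
\label{tab:summary}
\end{table}

\paragraph{Contributions.} The paper contains three results.
\begin{enumerate}[leftmargin=*]
\item \textbf{A square-root law.} For events of equal probability, the best mixture does exactly as well as $f$ conditioned on their union (Proposition~\ref{prop:mix}). In general, any density is matched on all $K$ variances at once by some mixture, up to a factor $\sqrt K/2+3$. This factor cannot be lowered by more than $5/2$ (Theorem~\ref{thm:general}).
\item \textbf{The exact exponent for linear failure modes.} For Gaussian half-spaces, we prove an upper bound for every $K$ and $d$, with no dependence on the $p_k$, and a lower bound with the same exponent (Theorem~\ref{thm:main}). Equicorrelated modes already have a regret of order $K^{1/3}$, up to a logarithmic factor (Example~\ref{ex:equi}).
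\item \textbf{A sharp inequality between R\'enyi capacities.} For any $K$ translates of $\mathcal N(0,I_d)$, the capacity of order infinity exceeds that of order two by at most $\log R(K,d)$, with no error term. The inequality extends to strongly log-concave densities (Theorem~\ref{thm:renyi}).
\end{enumerate}

\paragraph{Organisation.} Section~\ref{sec:problem} defines the regret. Section~\ref{sec:general} treats arbitrary events and Section~\ref{sec:gauss} Gaussian half-spaces. Section~\ref{sec:examples} works out three families of events, and Section~\ref{sec:discussion} draws consequences. The proofs are in Appendix~\ref{app:proofs}.

\section{The problem}\label{sec:problem}

This section introduces the two minimax values that we compare. We use the following notation.
\begin{center}\small
\begin{tabular}{@{}ll@{}}
$\Delta_K$, $e_k$ & probability vectors and canonical basis vectors of $\R^K$\\
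$|x|$, $\preceq$ & Euclidean norm, Loewner order\\
$\varphi$, $\tail$ & standard normal density (in any dimension), standard normal tail function\\
$C$, $c$ & positive universal constants, which may change from line to line\\
$\nu$ & $\min(d,2\log K)$, which is at least $1$ since we take $K\ge2$
\end{tabular}
\end{center}
Consider the following conditions on the estimated functions $\psi_1,\dots,\psi_K$.
\begin{itemize}[leftmargin=3.4em,itemsep=2pt]
\item[\textbf{(A1)}] The $\psi_k$ are nonnegative, $m_k:=\int f\psi_k\in(0,\infty)$, and the densities $f_k:=f\psi_k/m_k$ are not all equal.
\item[\textbf{(A2)}] Condition (A1) holds, $f$ is the density of $\mathcal N(0,I_d)$, and $\psi_k=\ind_{A_k}$ with $A_k=\{x:u_k^\top x\ge t_k\}$, $|u_k|=1$ and $t_k\ge0$.
\end{itemize}
With $n$ draws from a density $g$, the IS estimator of $m_k$ has squared coefficient of variation $V_k(g)/n$, where
\[
V_k(g):=\int\frac{f_k^2}{g}-1,
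\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. For $\alpha\in\Delta_K$ we write $g_\alpha:=\sum_k\alpha_kf_k$, and we set
\[
\Vs:=\min_g\max_kV_k(g),\qquad\Vm:=\min_{\alpha\in\Delta_K}\max_kV_k(g_\alpha).
\]
The regret of mixtures is $\Vm/\Vs$. Both values are those of an oracle, which knows the $m_k$ when it chooses the density.

We recall the solution of the first problem. Let $\Theta(w):=\int(\sum_kw_kf_k^2)^{1/2}$ for $w\in\Delta_K$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_kw_kV_k(g)\ \ge\ \Theta(w)^2-1\qquad\text{for any density }g.
\end{equation}
By \cite[Theorem 5.3]{BM26}, the minimum $\Vs$ is attained at $g^\star\propto(\sum_kw_k^\star f_k^2)^{1/2}$, where $w^\star$ maximises $\Theta$, and it equals $\Theta(w^\star)^2-1$. It is positive under (A1). Two quantities will be used throughout:
\begin{equation}\label{eq:QW}
Q:=1+\Vs=\max_{w\in\Delta_K}\Theta(w)^2\qquad\text{and}\qquad W:=\int\max_kf_k .
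\end{equation}
Their logarithms are the R\'enyi capacities of orders two and infinity of the family $(f_k)$. In the literature on coresets, $W$ is called the total sensitivity \cite{LS10}.

\section{The best mixture for arbitrary events}\label{sec:general}

We first relate the best mixture to $W$, and then compare it with the best density.

\subsection{The value of the best mixture}

\begin{proposition}\label{prop:mix}
Assume \textup{(A1)}. Then $\Vm\le W-1$. If in addition $\psi_k=\ind_{A_k}$ for events with the same probability $p$, we have
\[
\Vm\ =\ W-1\ =\ \frac{\Prob_f(X\in\bigcup_kA_k)}{p}-1 .
\]
\end{proposition}

The last expression is also the relative variance of every component when one samples from $f$ conditioned on the union. To see the difference with $g^\star$, let $N:=\sum_k\ind_{A_k}$ be the number of events that occur, and suppose that the events are exchangeable. Conditioning on the union weights $f$ by $\ind_{\{N\ge1\}}$, the best mixture weights it by $N$, and $g^\star$ weights it by $\sqrt N$. The first two choices miss the optimum on opposite sides and have the same risk.

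\subsection{The square-root law}

\begin{theorem}\label{thm:general}
Assume \textup{(A1)}. For any density $g$ with finite variances, there is $\alpha\in\Delta_K$ such that
\begin{equation}\label{eq:pareto}
V_k(g_\alpha)\ \le\ \Big(\frac{\sqrt K}{2}+3\Big)V_k(g)\qquad\text{for all }k\le K .
\end{equation}
For events of equal probability we have $\Vm\le\frac12(\sqrt K+1)\Vs$, and for every $K$ this constant cannot be lowered.
\end{theorem}

Since \eqref{eq:pareto} holds for all components at once, it applies to any nondecreasing error criterion of the $K$ variances. For a weighted sum $\sum_kw_kV_k$ with positive weights, the proof shows that one may take
\begin{equation}\label{eq:alpha}
\alpha_k=\frac{\sqrt{w_k}}{\sqrt K+4}+\theta w_k,\qquad\theta:=1-\frac{\sum_j\sqrt{w_j}}{\sqrt K+4}.
\end{equation}
These weights do not depend on the events. The extremal events share a common core and are otherwise disjoint (Example~\ref{ex:core}).

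\section{The best mixture for Gaussian half-spaces}\label{sec:gauss}

We now turn to linear failure modes with Gaussian inputs. We state the worst regret (Section~\ref{sec:main}), and then the inequality behind it (Section~\ref{sec:renyi}).

\subsection{The worst regret}\label{sec:main}

Let $\rho(K,d)$ be the supremum of $\Vm/\Vs$ over all families of $K$ half-spaces of $\R^d$ that satisfy (A2).

The polynomial $(1+z)^2(2-z)/2=1+3z/2-z^3/2$ increases from $1$ to $2$ on $[0,1]$, so that \eqref{eq:R} has a unique solution $z$. This polynomial is also at most $(1-z)^{-3/2}$, whence
\begin{equation}\label{eq:Rbound}
R(K,d)\ \le\ \min\big(K^{1/3},2^{d/2}\big).
\end{equation}
We can write $\log R(K,d)=d\,\mathcal E(d^{-1}\log K)$ for a continuous increasing function $\mathcal E$. Letting $z\to0$ and $z\to1$ shows that $\mathcal E(r)\sim r/3$ as $r\to0$ and $\mathcal E(r)\to\frac12\log2$ as $r\to\infty$. In particular $c\nu\le\log R(K,d)\le\nu/2$.

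\begin{theorem}\label{thm:main}
For any $K\ge2$ and $d\ge1$ we have
\begin{equation}\label{eq:upper}
\rho(K,d)\ \le\ R(K,d)\,\exp\big(C\sqrt{\nu}\big).
\end{equation}
In addition,
\[
\frac{\log\rho(K,d)}{\log R(K,d)}\ \longrightarrow\ 1\qquad\text{as }\min(K,d)\to\infty .
\]
The lower bound is obtained with half-spaces that have a common, arbitrarily small, probability.
\end{theorem}

Gaussian geometry thus lowers the exponent of $K$ from $1/2$ to $1/3$. In a fixed dimension it keeps the regret bounded, however many and however rare the modes are. Between the two regimes both bounds in \eqref{eq:Rbound} are too large. For instance, $z=1/2$ corresponds to $K=(27/2)^{d/2}$ and $R(K,d)=(27/16)^{d/2}$.

\subsection{An inequality between R\'enyi capacities}\label{sec:renyi}

By Proposition~\ref{prop:mix}, the main task is to bound $W/Q$. We do so first for smooth densities. Consider the following condition, for some $B\ge0$.
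\begin{itemize}[leftmargin=3.4em]
\item[\textbf{(B1)}] Each probability density $f_k=e^{-U_k}$ has $U_k\in\mathcal C^2(\R^d)$, $\nabla^2U_k\succeq I_d$ and $\Delta U_k\le d+B$.
\end{itemize}
With $B=0$, the $f_k$ are the translates $\varphi(\cdot-\theta_k)$ of the standard Gaussian density.

\begin{theorem}\label{thm:renyi}
Assume \textup{(B1)}. Then
\[
W\ \le\ e^{B}\,R(K,d)\,Q .
\]
For any $r>0$, there are families of $\lceil e^{rd}\rceil$ translates of $\varphi$ such that $d^{-1}\log(W/Q)\to\mathcal E(r)$ as $d\to\infty$.
\end{theorem}

For translates, $W/K$ is the probability of correct decoding of the code $(\theta_k)$ on the Gaussian channel. The theorem bounds this probability by the capacity of order two of the code. Combined with Proposition~\ref{prop:mix}, it also gives $1+\Vm\le R(K,d)(1+\Vs)$ whenever the $f_k$ are Gaussian with a common covariance.

\begin{remark}\label{rem:chen}
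For translates, the weaker bound $W\le K^{1/3}Q$ can also be deduced from \cite[Theorem 1]{Che23}. That theorem states that $\lambda\mapsto\lambda^{-1}\log\E e^{\lambda G(\xi)}$ is convex on $\R$, for $\xi$ standard Gaussian and $G$ convex with finite exponential moments. Here $G=\log(g^\star/f_k)$ is convex, and the values $\lambda=-2,-1,1$ give $\int f_k^3/g^{\star2}\le Q^3$. H\"older's inequality then gives $W\le\int(\sum_kf_k^3)^{1/3}\le K^{1/3}Q$. This argument does not see the dimension. It also fails for half-spaces, for which $G$ is not convex.
\end{remark}

\paragraph{Why the theorems hold.} We join $Q$ to $W$ through Gallager's function \cite{Gal65},
\begin{equation}\label{eq:F}
F(\tau):=\max_{w\in\Delta_K}\ \log\int\Big(\sum_kw_kf_k^{1/\tau}\Big)^{\tau},\qquad0<\tau<1 .
\end{equation}
At a maximising $w$, both $F$ and $F'$ are combinations of entropies. A single integration by parts expresses all the corresponding Fisher informations in terms of one scalar. Stam's inequality then yields a differential inequality for $F$, in the manner of the Herbst argument, and this inequality can be integrated exactly.

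Half-spaces are brought under (B1) by adding a little noise. This cannot increase $Q$, and it decreases $W$ only slightly when the probabilities are comparable. Modes with very different probabilities are then separated by a dyadic decomposition. Conversely, any family of Gaussian translates arises as a limit of nearly parallel half-spaces in one more dimension, and this gives the lower bound.

\section{Three explicit families}\label{sec:examples}

The first family attains the square-root law. The other two come close to the two bounds in \eqref{eq:Rbound}, without the random construction used for Theorem~\ref{thm:main}.

\begin{example}[A common cause]\label{ex:core}
Let $A_k=E_0\cup E_k$, where $E_0,\dots,E_K$ are disjoint, $E_0$ has probability $(1-\varepsilon)p$, and the other sets have probability $\varepsilon p$. Then $\Vm=(K-1)\varepsilon$ by Proposition~\ref{prop:mix}. Moreover $\Theta(w)=1-\varepsilon+\varepsilon\sum_k\sqrt{w_k}$, which is largest at equal weights. Hence
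\[
\frac{\Vm}{\Vs}\ =\ \frac{\sqrt K+1}{2+\varepsilon(\sqrt K-1)},
\]
which tends to $(\sqrt K+1)/2$ as $\varepsilon\to0$. The loss is not confined to small variances. For $K\ge4$ and $\varepsilon=1/(\sqrt K-1)$, we have $\Vs=3$ and $\Vm=\sqrt K+1$. The same pattern of overlaps, $N\in\{0,1,K\}$, is extremal for the union probability in \cite{OMC19}.
\end{example}

\begin{example}[Equicorrelated modes]\label{ex:equi}
Let $K\ge3$ and $d=K+1$. Define $b$ by $\tail(b)=1/K$, and set $a:=b/3$. Take $K$ half-spaces with threshold $t$, whose normals have pairwise inner products $1-a^2/t^2$. By symmetry and convexity, the equal mixture is the best mixture. These half-spaces are those of Lemma~\ref{lem:transfer} with $\theta_k=ae_k$. For the associated translates, the choice $g=\varphi$ gives $Q^\circ\le e^{a^2}$, while
\[
W^\circ=\E\exp\big(a\max_k\xi_k-a^2/2\big)\ \ge\ \tfrac12e^{ab-a^2/2},\qquad\xi\sim\mathcal N(0,I_K),
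\]
because $\Prob(\max_k\xi_k\ge b)\ge1/2$. Thus $W^\circ/Q^\circ\ge e^{b^2/6}/2$. Since $e^{b^2/2}\ge cK/\sqrt{\log K}$, the regret is at least $cK^{1/3}(\log K)^{-7/6}$ for large $t$.
\end{example}

\begin{example}[Modes in all directions]\label{ex:sphere}
Fix $d\ge2$ and a common threshold $t$. Let $S(x)$ be the fraction of unit vectors $u$ such that $u^\top x\ge t$, so that $p=\E S(X)$. By rotation invariance, the density $g\propto f\sqrt S$ gives every half-space the relative second moment $\{\E\sqrt{S(X)}\}^2/p^2$. As the normals become dense in the sphere, $W$ tends to $\Prob(|X|\ge t)/p$. Since $(W-1)/(Q-1)\ge W/Q$, we obtain
\[
\sup_K\rho(K,d)\ \ge\ \frac{\Prob(|X|\ge t)\,\E S(X)}{\{\E\sqrt{S(X)}\}^2}.
\]
Conditionally on $|X|\ge t$, the variable $\omega:=t(|X|-t)$ converges to a standard exponential as $t\to\infty$. Moreover $t^{d-1}S(X)$ is asymptotic to a multiple of $\omega^{(d-1)/2}$, and is bounded by another such multiple. By dominated convergence, the right-hand side tends to
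\[
\Gamma\Big(\frac{d+1}{2}\Big)\Big/\,\Gamma\Big(\frac{d+3}{4}\Big)^2\ \ge\ c\,\frac{2^{d/2}}{\sqrt d}.
\]
This limit equals $6$ in dimension $9$ and $252$ in dimension $21$.
\end{example}

\section{Discussion}\label{sec:discussion}

\paragraph{When mixtures suffice.} For two equally likely events the regret never exceeds $(\sqrt2+1)/2\approx1.21$. For Gaussian half-spaces it is bounded as soon as either $K$ or $d$ is. This agrees with the experiments of \cite{BM26}, which involve at most four modes. Their conclusion does not extend to many strongly correlated modes in high dimension. There the number $N$ of simultaneous failures ranges over orders of magnitude, and the difference between $N$ and $\sqrt N$ becomes decisive.

\paragraph{Consequences for sampling.} Tuning the mixture weights cannot remove the loss, since $\Vm$ is already a minimum over them. For events, $g^\star$ is proportional to $\sqrt{f\,g_\alpha}$ with $\alpha_k\propto w_k^\star/p_k$, so what is needed is to temper a mixture towards $f$. Our comparison counts draws, and not the effort needed to produce them. It also concerns the plain IS estimator, without control variates.

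\paragraph{Open problems.} We have not identified the exact constant for events of unequal probabilities, which lies between $(\sqrt K+1)/2$ and $\sqrt K/2+3$. The factor $\exp(C\sqrt\nu)$ in \eqref{eq:upper} comes from the smoothing step, and we do not know whether it can be replaced by a power of $\nu$. The worst regret for Gaussian inputs and convex failure sets other than half-spaces is also unknown.

\appendix
\section{Supporting results and proofs}\label{app:proofs}

We prove the results for arbitrary events first, then Theorem~\ref{thm:renyi}, and finally Theorem~\ref{thm:main}. Besides \eqref{eq:cs} and \eqref{eq:QW}, we rely on the following classical facts.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item Stam's inequality \cite{Sta59,Car91}. A smooth positive density $q$ on $\R^d$, with finite second moment, entropy $\Ent(q):=-\int q\log q$ and Fisher information $\Fis(q):=\int q|\nabla\log q|^2$, satisfies $\Ent(q)\ge\frac d2\log\{2\pi e\,d/\Fis(q)\}$.
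\item Gaussian isoperimetry \cite{Bor75}. If a set has standard Gaussian measure $\tail(y)$, its $r$-neighbourhood has measure at least $\tail(y-r)$. Also, $\E e^{G(X)}\le e^{\E G(X)+1/2}$ for $G$ $1$-Lipschitz and $X$ standard Gaussian \cite{BLM13}.
\item The hazard rate $\lambda:=\varphi/\tail$ satisfies $\lambda(s)\ge s_+$ and $0<\lambda'<1$. Consequently
\begin{equation}\label{eq:mills}
\frac{\tail(s)}{\tail(s')}\ge e^{(s'^2-s^2)/2}\quad(s\le s'),\qquad\tail(s+r)\le\tail(s)\,e^{-\lambda(s)r}\quad(s,r\in\R).
\end{equation}
\end{itemize}

\subsection{Arbitrary events}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Let $\bar f:=\max_kf_k$. We use the reverse information projection of $\bar f/W$ on the mixtures \cite{CT84}. The function $\alpha\mapsto\int\bar f\log(g_\alpha/\bar f)\in[-\infty,0]$ is upper semicontinuous by Fatou's lemma, and it is finite at equal weights. Let $\alpha$ be a maximiser. Then $g_\alpha>0$ almost everywhere on $\{\bar f>0\}$, and for $0<s\le1/2$ we have
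\[
\frac1s\int\bar f\,\log\Big(1-s+s\frac{f_k}{g_\alpha}\Big)\ \le\ 0 .
\]
Monotone convergence as $s\downarrow0$ gives $\int\bar ff_k/g_\alpha\le W$. Since $f_k\le\bar f$, we obtain $V_k(g_\alpha)\le W-1$.

For events of equal probability we have $f_k^2=\bar ff_k$. Any mixture with finite variances therefore satisfies $\sum_k\alpha_kV_k(g_\alpha)=\int\bar f-1=W-1$, which gives the converse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Weighted sums.} Let $w\in\Delta_K$ have positive entries, let $\alpha$ be given by \eqref{eq:alpha}, and set $s:=(\sum_kw_kf_k^2)^{1/2}$. On $\{s>0\}$, put
\[
x_k:=f_k/s,\qquad\mu:=\sum_kw_kx_k\le1,\qquad a:=\sum_k\alpha_kx_k .
\]
We have $\sum_k\sqrt{w_k}\,x_k\ge(\sum_kw_kx_k^2)^{1/2}=1$ and $\theta\ge4/(\sqrt K+4)$. Also $\sum_k\alpha_k^2/w_k\le1+2\theta(1-\theta)+\theta^2\le2$. Hence
\[
a\ \ge\ \frac{1+4\mu}{\sqrt K+4}\qquad\text{and}\qquad(1-a)^2\ \le\ 2\sum_kw_k(x_k-1)^2\ =\ 4(1-\mu).
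\]
We claim that $(1-a)^2/a\le(\sqrt K+4)(1-\mu)$. This is immediate from the display if $\mu\ge3/4$ or $a>2$. In the remaining case it follows from $(1-a)^2\le1\le(1+4\mu)(1-\mu)$. Since $\int sa=\int s\mu=1$ and $\int s=\Theta(w)$, we deduce that
\begin{equation}\label{eq:weighted}
\begin{aligned}
\sum_kw_kV_k(g_\alpha)&=\int s\,\frac{(1-a)^2}{a}+2\{\Theta(w)-1\}\\
&\le(\sqrt K+6)\{\Theta(w)-1\}\ \le\ \Big(\frac{\sqrt K}2+3\Big)\{\Theta(w)^2-1\}.
\end{aligned}
\end{equation}

\emph{All components.} Let $\mathcal U$ be the set of $v\in\R^K$ for which some $\alpha$ satisfies $V_k(g_\alpha)\le v_k$ for all $k$. The functions $\alpha\mapsto V_k(g_\alpha)$ are nonnegative, convex and lower semicontinuous on a compact set. So $\mathcal U$ is a nonempty closed convex subset of $[0,\infty)^K$, stable under increasing the coordinates. Suppose that $v^0:=(\sqrt K/2+3)\{V_k(g)\}_k$ lies outside $\mathcal U$. Then some $w\in\Delta_K$ satisfies $w^\top v^0<\inf_{v\in\mathcal U}w^\top v$. This strict inequality persists when a small positive constant is added to every $w_k$, so we may assume that $w$ has positive entries. This contradicts \eqref{eq:cs} and \eqref{eq:weighted}, and \eqref{eq:pareto} follows.

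\emph{Equal probabilities.} By concavity, $\sqrt N\ge(N+\sqrt K)/(1+\sqrt K)$ when $1\le N\le K$. Since $\E N=Kp$ and $\Prob(N\ge1)=Wp$, equal weights give
\[
\sqrt Q\ \ge\ \frac{\E\sqrt N}{p\sqrt K}\ \ge\ \frac{\sqrt K+W}{1+\sqrt K}.
\]
Thus $\Vm=W-1\le(1+\sqrt K)(\sqrt Q-1)\le(1+\sqrt K)\Vs/2$. Example~\ref{ex:core} shows that the constant is sharp.
\end{proof}

\subsection{The inequality between capacities}

For $0<\tau\le y<1$, we set
\[
\phi(\tau,y):=y-\tau+(1-\tau)\log\frac{1-\tau}{1-y}+\tau\log\frac\tau y,\qquad\delta(\tau,y):=\log\frac y\tau-(y-\tau).
\]

\begin{lemma}\label{lem:stam}
Assume \textup{(B1)}. The function $F$ of \eqref{eq:F} is convex. At any point $\tau$ where it is differentiable, there is $y\in[\tau,1)$ such that
\[
F(\tau)\ \ge\ \frac d2\,\phi(\tau,y)-B\qquad\text{and}\qquad-(1-\tau)F'(\tau)-F(\tau)\ \le\ \frac d2\,\delta(\tau,y)+B .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stam}]
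Write $F(\tau,w)$ for the function maximised in \eqref{eq:F}. It is convex in $\tau$ by H\"older's inequality, so $F$ is convex. Fix a point $\tau$ of differentiability and a maximiser $w$, and discard the indices with $w_k=0$. Since $F-F(\cdot,w)$ is minimal at $\tau$, we have $F'(\tau)=\partial_\tau F(\tau,w)$.

Under (B1) we have $I_d\preceq\nabla^2U_k\preceq(1+B)I_d$. All the densities below therefore have Gaussian tails, and their logarithmic gradients grow at most linearly. This justifies the differentiations and the integration by parts.

\emph{Entropies.} Set
\[
g:=e^{-F(\tau)}\Big(\sum_kw_kf_k^{1/\tau}\Big)^\tau,\qquad\pi_k:=\frac{w_kf_k^{1/\tau}}{\sum_jw_jf_j^{1/\tau}},\qquad q_k:=\frac{g\,\pi_k}{w_k}.
\]
The derivatives $\partial_{w_k}F(\tau,w)=\tau\int q_k$ are all equal, by the optimality of $w$. As $\sum_kw_k\int q_k=1$, each $q_k$ is a probability density. Let $J$ have law $w$, and let $X$ have density $q_k$ given $J=k$. Then $X$ has density $g$, and $\Prob(J=k\mid X)=\pi_k(X)$. Write $\bar\Ent:=\sum_kw_k\Ent(q_k)$. Differentiation under the integral gives
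\[
-F'(\tau)\ =\ \E\log\{\pi_J(X)/w_J\}\ =\ \Ent(g)-\bar\Ent .
\]
We also have $\tau\log(\pi_k/w_k)=-U_k-F(\tau)-\log g$. Taking expectations, we obtain
\begin{equation}\label{eq:entropies}
F(\tau)=(1-\tau)\Ent(g)+\tau\bar\Ent-\E U_J(X),\qquad-(1-\tau)F'(\tau)-F(\tau)=\E U_J(X)-\bar\Ent .
\end{equation}

\emph{Fisher informations.} Let $b:=\sum_k\pi_k\nabla U_k$. Then $\nabla\log g=-b$ and $\nabla\log\pi_k=-(\nabla U_k-b)/\tau$, so that
\[
\operatorname{div}b\ =\ \sum_k\pi_k\Delta U_k-\frac1\tau\sum_k\pi_k|\nabla U_k-b|^2 .
\]
Put $\Lambda:=\E\Delta U_J(X)\in[d,d+B]$ and $\sigma^2:=\E|\nabla U_J(X)-b(X)|^2$. Integrating by parts, we find $\Fis(g)=\E\operatorname{div}b(X)=\Lambda-\sigma^2/\tau$. Since $\Fis(g)>0$, there is $y\in[\tau,1)$ with $\sigma^2=\Lambda\tau(y-\tau)/(1-\tau)$. Given $X$, the vector $\nabla U_J(X)-b(X)$ is centred. Hence
\begin{gather*}
\Fis(g)=\Lambda\,\frac{1-y}{1-\tau},\qquad\sum_kw_k\Fis(q_k)=\Fis(g)+\frac{\sigma^2}{\tau^2}=\Lambda\,\frac y\tau,\\
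\E|\nabla U_J(X)|^2=\Fis(g)+\sigma^2=\Lambda(1+\tau-y).
\end{gather*}

\emph{Conclusion.} By Stam's and Jensen's inequalities, and since $d\log(\Lambda/d)\le B$, we have
\[
\Ent(g)\ge\frac d2\log\Big(2\pi e\,\frac{1-\tau}{1-y}\Big)-\frac B2,\qquad\bar\Ent\ge\frac d2\log\Big(2\pi e\,\frac\tau y\Big)-\frac B2 .
\]
Strong convexity gives $U_k\le\min U_k+|\nabla U_k|^2/2$. It also gives $1=\int e^{-U_k}\le(2\pi)^{d/2}e^{-\min U_k}$. As $0<1+\tau-y\le1$, it follows that
\[
\E U_J(X)\ \le\ \frac d2\{\log(2\pi e)+\tau-y\}+\frac B2 .
\]
Inserting these three bounds in \eqref{eq:entropies} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
For $z\in(0,1)$ we set
\[
\gamma:=\frac{z(1+z)}{2(1-z)}\qquad\text{and}\qquad v:=\frac{(1+z)(2-z)}{2(1-z)} .
\]
For the inequality, we take $z$ as in \eqref{eq:R}.

\emph{A tangent line.} We have $\partial_y\phi=(2y-y^2-\tau)/\{y(1-y)\}>0$ and $\partial_y\delta=(1-y)/y$. Their ratio
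\[
\kappa(\tau,y):=\frac{\partial_y\delta}{\partial_y\phi}=\frac{(1-y)^2}{2y-y^2-\tau}
\]
is positive and decreasing in $y\in[\tau,1)$. So for fixed $\tau$, $\delta$ is a concave function of $\phi$, and
\begin{equation}\label{eq:tangent}
\delta(\tau,y)-\delta(\tau,y')\ \le\ \kappa(\tau,y')\{\phi(\tau,y)-\phi(\tau,y')\}\qquad\text{for }y,y'\in[\tau,1).
\end{equation}

\emph{A reference curve.} Let $y_\tau\in(\tau,1)$ be the solution of $y(y-\tau)=\gamma(1-y)$. Write $\phi_\tau,\delta_\tau,\kappa_\tau$ for the values of $\phi,\delta,\kappa$ at $(\tau,y_\tau)$. Implicit differentiation gives $\mathrm dy_\tau/\mathrm d\tau=1/\partial_y\phi(\tau,y_\tau)$. Moreover
\[
\partial_\tau\phi=-1-\frac{\phi+\delta}{1-\tau}\qquad\text{and}\qquad\frac{1+\kappa}{1-\tau}=\frac1{2y-y^2-\tau}.
\]
It follows that
\begin{equation}\label{eq:ref}
-(1-\tau)\frac{\mathrm d\phi_\tau}{\mathrm d\tau}=\phi_\tau+\delta_\tau\qquad\text{and}\qquad\frac{\mathrm d}{\mathrm d\tau}\log(y_\tau-\tau)=-\frac{1+\kappa_\tau}{1-\tau}.
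\end{equation}

\emph{Comparison.} Set $D(\tau):=F(\tau)-\frac d2\phi_\tau+B$. This function is locally Lipschitz. At almost every $\tau$, Lemma~\ref{lem:stam}, \eqref{eq:ref} and \eqref{eq:tangent} give
\[
-(1-\tau)D'(\tau)\ \le\ D(\tau)+\frac d2\{\delta(\tau,y)-\delta_\tau\}\ \le\ D(\tau)+\frac d2\kappa_\tau\{\phi(\tau,y)-\phi_\tau\}\ \le\ (1+\kappa_\tau)D(\tau).
\]
By the second identity in \eqref{eq:ref}, the function $D(\tau)/(y_\tau-\tau)$ is nondecreasing. We compare its values at $1/2$ and at $\tau_1:=(1-z)^2/(3-z)<1/2$. Substitution in the equation for $y_\tau$ shows that
\[
y_{1/2}=\frac{1+z}2\qquad\text{and}\qquad y_{\tau_1}=\frac{1+z}{3-z}.
\]
Thus $y_{1/2}-1/2=z/2$ and $y_{\tau_1}-\tau_1=z$, so that $D(\tau_1)\le2D(1/2)$.

Now $2F(1/2)=\log Q$ by \eqref{eq:QW}, and equal weights in \eqref{eq:F} give $\log W\le F(\tau_1)+\tau_1\log K$. Therefore
\[
\log\frac WQ\ \le\ B+\frac d2\Big(\phi_{\tau_1}+\frac{2\tau_1}d\log K-2\phi_{1/2}\Big).
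\]
We have $(1-\tau_1)/(1-y_{\tau_1})=v$, and $v\,y_{\tau_1}/\tau_1=K^{2/d}$ by \eqref{eq:R}. Hence $\phi_{\tau_1}+(2\tau_1/d)\log K=z+\log v$. Finally $2\phi_{1/2}=z-\log(1-z^2)$. The right-hand side of the last display thus equals $B+\frac d2\log\{v(1-z^2)\}=B+\log R(K,d)$.

\emph{Sharpness.} Given $r>0$, let $z$ solve the equation in \eqref{eq:R} with $e^{2r}$ in place of $K^{2/d}$, and let $K=\lceil e^{rd}\rceil$. As in Shannon's random codes \cite{Sha59}, draw $\theta_1,\dots,\theta_K$ independently and uniformly on the sphere of radius $\sqrt{\gamma d}$. They are almost surely distinct for $d\ge2$. Let $f_k:=\varphi(\cdot-\theta_k)$, and let $g$ be the density of $\mathcal N\{0,I_d/(1-z)\}$. A Gaussian integral gives
\[
Q\ \le\ \max_k\int\frac{f_k^2}g\ =\ (1-z^2)^{-d/2}\exp\Big(\gamma d\,\frac{1-z}{1+z}\Big)\ =\ \Big(\frac{e^z}{1-z^2}\Big)^{d/2}.
\]
Define $\chi>0$ by
\[
\chi^2:=1-e^{-2r}=\frac{z(3-z)^2}{(1+z)^2(2-z)},\qquad\text{so that}\qquad v+\gamma-2\chi\sqrt{v\gamma}=\frac{1+z-z(3-z)}{1-z}=1-z .
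\]
A spherical cap whose angular radius has cosine $\chi$ has normalised measure $(1-\chi^2)^{d/2}e^{o(d)}=e^{o(d)}/K$ \cite{Sha59}. So for any $x\ne0$, with probability $e^{-o(d)}$, some $\theta_k$ satisfies $x^\top\theta_k\ge\chi|x||\theta_k|$. If moreover $vd\le|x|^2\le v(d+1)$, this $\theta_k$ satisfies $|x-\theta_k|^2\le(1-z)d+v$. The shell of such points $x$ has volume $(2\pi ev)^{d/2}e^{o(d)}$. Integrating over it, we obtain $\E W\ge(ve^z)^{d/2}e^{-o(d)}$.

Some realisation therefore has $W/Q\ge\{v(1-z^2)\}^{d/2}e^{-o(d)}=e^{d\mathcal E(r)-o(d)}$. The converse bound is the inequality proved above.
\end{proof}

\subsection{The upper bound for half-spaces}

Throughout this subsection we assume (A2), except that the half-spaces may all coincide. Repeating a half-space changes neither $W$ nor $Q$, so the lemmas apply to subfamilies with the same values of $R(K,d)$ and $\nu$. We set
\[
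T(x):=\max_ku_k^\top x\qquad\text{and}\qquad H(s):=\Prob_f\{T(X)\ge s\}.
\]

\begin{lemma}\label{lem:tail}
The function $s\mapsto s^{-\nu}e^{s^2/2}H(s)$ is nonincreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By scaling, we have
\[
s^{-d}e^{s^2/2}H(s)=(2\pi)^{-d/2}\int_{\{T\ge1\}}e^{-s^2(|x|^2-1)/2}\dd x .
\]
This shows that $H$ is smooth on $(0,\infty)$. Since $|x|\ge1$ on $\{T\ge1\}$, it also settles the case $\nu=d$.

For $\nu=2\log K$, write $H(s)=\tail(y)$, where $y\le s$. As $T$ is $1$-Lipschitz, isoperimetry gives $H(s-r)\ge\tail(y-r)$ for $r\ge0$. Hence $-H'(s)/H(s)\ge\lambda(y)\ge y_+$. The union bound and \eqref{eq:mills} give $K\ge\tail(y_+)/\tail(s)\ge e^{(s^2-y_+^2)/2}$. Therefore $y_+\ge y_+^2/s\ge s-(2\log K)/s$, which is the required bound on $-H'/H$.
\end{proof}

\begin{lemma}\label{lem:class}
Assume that $p/2<p_k\le p$ for all $k$, for some $p\le1/2$. Then
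\[
\Prob_f\Big(X\in\bigcup_kA_k\Big)\ \le\ p\,e^{C\sqrt\nu}R(K,d)\,Q .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
Define $t$ and $t'$ by $\tail(t)=p$ and $\tail(t')=p/2$. Then $t\le t_k<t'$, and the union has probability at most $H(t)$. If $t\le1$, then $p\ge\tail(1)$ and there is nothing to prove. Assume $t>1$. By \eqref{eq:mills} we have $e^{(t'^2-t^2)/2}\le2$, and hence $t'-t\le1$.

Let $\varepsilon:=1/(2\sqrt\nu)\le1/2$ and $\beta:=\sqrt{1-\varepsilon}$. Let $\tilde f_k$ be the density of $\beta X+\sqrt\varepsilon\,\xi$, where $X\sim f_k$ and $\xi\sim\mathcal N(0,I_d)$ are independent. This Markov kernel is reversible with respect to $f$, so that
\[
\tilde f_k(x)=\frac{f(x)}{p_k}\,\tail\Big(\frac{t_k-\beta u_k^\top x}{\sqrt\varepsilon}\Big).
\]
The Hessian of $-\log\tilde f_k$ is $I_d+(\beta^2/\varepsilon)\lambda'u_ku_k^\top$, where $\lambda'$ is evaluated at the argument of $\tail$. Thus (B1) holds with $B=1/\varepsilon$. Let $\tilde Q$ and $\tilde W$ be the quantities \eqref{eq:QW} for the smoothed family. Applying the same kernel to $g^\star$ and using the Cauchy--Schwarz inequality shows that $\tilde Q\le Q$. By Theorem~\ref{thm:renyi},
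\begin{equation}\label{eq:Wtilde}
\tilde W\ \le\ e^{2\sqrt\nu}R(K,d)\,Q .
\end{equation}

It remains to bound $\tilde W$ from below. Since $p_k\le p$ and $t_k<t'$, we have
\[
p\tilde W\ \ge\ \E_f\,\tail\Big(\frac{t'-\beta T(X)}{\sqrt\varepsilon}\Big)\ =\ \int_\R\varphi(\zeta)\,H\Big(\frac{t'-\sqrt\varepsilon\,\zeta}{\beta}\Big)\dd\zeta .
\]
Substitute $\zeta=\sqrt\varepsilon\,t'+\beta y$. The argument of $H$ becomes $s=\beta t'-\sqrt\varepsilon\,y$, and $\zeta^2+s^2=t'^2+y^2$. We keep only the values $y\in[y_0,y_0+\sqrt\varepsilon/4]$, where $y_0:=\beta(t'-t)/\sqrt\varepsilon$. For these values, $0\le y\le2/\sqrt\varepsilon$ and
\[
1\ \ge\ s/t\ \ge\ \beta-\varepsilon/4\ \ge\ 1-5\varepsilon/4\ \ge\ e^{-2\varepsilon}.
\]
Lemma~\ref{lem:tail} then gives
\[
\varphi(\zeta)H(s)\ \ge\ \varphi(y)\,e^{-(t'^2-t^2)/2}\,(s/t)^\nu H(t)\ \ge\ \tfrac12\,\varphi(2/\sqrt\varepsilon)\,e^{-2\varepsilon\nu}H(t).
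\]
Integrating over $y$, we get $p\tilde W\ge c\sqrt\varepsilon\,e^{-2/\varepsilon-2\varepsilon\nu}H(t)\ge e^{-C\sqrt\nu}H(t)$. Together with \eqref{eq:Wtilde}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dyadic}
For any thresholds $t_k\ge0$, we have $W\le e^{C\sqrt\nu}R(K,d)\,Q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
For $j\ge1$, let $\mathcal K_j:=\{k:2^{-j-1}<p_k\le2^{-j}\}$ and $E_j:=\bigcup_{k\in\mathcal K_j}A_k$, and set $a_j:=2^j\,\Prob_f(X\in E_j)$. Then $W\le2\sum_ja_j$. Let $\Lambda:=e^{C\sqrt\nu}R(K,d)$ be the factor in Lemma~\ref{lem:class}. By that lemma and \eqref{eq:QW}, each nonempty class carries a probability vector $w^j$ such that
\[
s_j:=\Big(\sum_{k\in\mathcal K_j}w_k^jf_k^2\Big)^{1/2}\qquad\text{satisfies}\qquad\Big(\int s_j\Big)^2\ge\frac{a_j}\Lambda .
\]
We take $s_j:=0$ for an empty class.

Let $L:=\lceil\log_2(16\Lambda)\rceil$, $E_j^+:=\bigcup_{i\ge j+L}E_i$ and $D_j:=E_j\setminus E_j^+$. Since $s_j^2\le2^{j+1}f\sum_kw_k^jf_k$, the Cauchy--Schwarz inequality gives
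\[
\Big(\int_{E_j^+}s_j\Big)^2\ \le\ 2^{j+1}\,\Prob_f(X\in E_j^+)\ \le\ \sum_{i\ge j+L}2^{j+1-i}a_i .
\]
The function $s_j$ vanishes outside $E_j$. Using $(x+y)^2\le2x^2+2y^2$ and summing over $j$, we obtain
\[
\sum_j\Big(\int_{D_j}s_j\Big)^2\ \ge\ \Big(\frac1{2\Lambda}-2^{2-L}\Big)\sum_ja_j\ \ge\ \frac{W}{8\Lambda}.
\]
On the other hand, $(\int_{D_j}s_j)^2\le(\int_{D_j}g^\star)(\int s_j^2/g^\star)\le Q\int_{D_j}g^\star$. If $D_i$ and $D_j$ intersect then $|i-j|<L$, so every point lies in at most $L$ of these sets. Hence $W\le8\Lambda LQ$. Finally $L\le C\nu$ by \eqref{eq:Rbound}, and this factor is absorbed in $e^{C\sqrt\nu}$.
\end{proof}

Lemma~\ref{lem:dyadic} compares second moments. The next lemma is needed to compare variances when these are small.

\begin{lemma}\label{lem:small}
There is a universal $v_0>0$ such that $\Vs\le v_0$ implies $W-1\le Ce^{\sqrt\nu}\,\Vs$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
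Order the sets so that $t:=t_1$ is the smallest threshold. For $a,b\ge0$ we have $\{(a^2+b^2)/2\}^{1/2}\ge(a+b)/2+a\ind_{\{b=0\}}/5$. The choice $w=(e_1+e_k)/2$ in \eqref{eq:QW} therefore gives
\[
\Prob_f(X\notin A_k\mid X\in A_1)\ \le\ 5(\sqrt Q-1)\ \le\ \eta:=\tfrac52\Vs .
\]
In particular $p_k\ge(1-\eta)p_1$, so that $W\le H(t)/\{(1-\eta)\tail(t)\}$.

Write $u_k=\cos\vartheta_k\,u_1+\sin\vartheta_k\,n_k$ with $\vartheta_k\in[0,\pi]$. Here $n_k$ is a unit vector orthogonal to $u_1$ if $\sin\vartheta_k\neq0$, and $n_k:=0$ otherwise. If $\vartheta_k\ge\pi/2$, the conditional probability above is at least $1/2$, which is excluded for small $v_0$. If $0<\vartheta_k<\pi/2$, the set $\{t\le u_1^\top x<t+\sin\vartheta_k,\ n_k^\top x\le-1\}$ is contained in $A_1\setminus A_k$. By \eqref{eq:mills}, it follows that
\[
\eta\ \ge\ \tail(1)\big\{1-e^{-\lambda(t)\sin\vartheta_k}\big\}.
\]
Since $\lambda(t)\ge\lambda(0)>1/2$, for small $v_0$ the number $\omega:=\max_k\tan\vartheta_k$ satisfies $\lambda(t)\,\omega\le C\eta\le1$.

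Let $G:=\max_kn_k^\top X$, which is nonnegative because $n_1=0$. It is a $1$-Lipschitz function of $X$, it is independent of $u_1^\top X$, and $\E G\le\min(\sqrt d,\sqrt{2\log K})=\sqrt\nu$. If $T(X)\ge t$, then $u_1^\top X\ge t-\omega G$. By \eqref{eq:mills}, the convexity of the exponential and Gaussian concentration, we have
\[
\frac{H(t)}{\tail(t)}\ \le\ \E e^{\lambda(t)\omega G}\ \le\ 1+\lambda(t)\,\omega\,\E e^G\ \le\ 1+C\eta\,e^{\sqrt\nu}.
\]
The lemma follows.
\end{proof}

\subsection{The lower bound for half-spaces and the main theorem}

\begin{lemma}\label{lem:transfer}
Let $\theta_1,\dots,\theta_K\in\R^d$ be distinct, and let $W^\circ$ and $Q^\circ$ be the quantities \eqref{eq:QW} for the translates $\varphi_k:=\varphi(\cdot-\theta_k)$. Consider the half-spaces of $\R^{d+1}$ with threshold $t$ and normals
\[
u_k:=\big(\sqrt{1-|\theta_k|^2/t^2},\ \theta_k/t\big).
\]
Their regret satisfies
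\[
\liminf_{t\to\infty}\ \frac{\Vm}{\Vs}\ \ge\ \frac{W^\circ}{\{4+\log(2K)\}\,Q^\circ}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Write $x=(t+\omega/t,y)$ with $\omega\in\R$ and $y\in\R^d$, and let $p:=\tail(t)$. Then
\[
\frac{f(x)\dd x}{p}=\frac{\lambda(t)}t\,e^{-\omega-\omega^2/(2t^2)}\varphi(y)\dd\omega\dd y\qquad\text{and}\qquad t(u_k^\top x-t)\longrightarrow\omega+\theta_k^\top y-\frac{|\theta_k|^2}2 ,
\]
where $\lambda(t)/t\to1$. For large $t$, we have $\omega\ge-2|y|\max_k|\theta_k|$ on $\bigcup_kA_k$, so dominated convergence applies. In the variable $s:=e^{-\omega}\varphi(y)$, the limiting measure is $\mathrm ds\,\mathrm dy$ and the limit of $A_k$ is $\{0<s\le\varphi_k(y)\}$.

The quantities $W$ and $\Theta(w)$ depend only on the probabilities, divided by $p$, of the finitely many atoms of $\bigcup_kA_k$ generated by the $A_k$. Hence $W\to W^\circ$ and, uniformly in $w$,
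\[
\Theta(w)\ \longrightarrow\ \Theta_\infty(w):=\int_{\R^d}\int_0^\infty\Big(\sum_kw_k\ind_{\{s\le\varphi_k(y)\}}\Big)^{1/2}\dd s\dd y .
\]

Let $w_k':=(w_k+1/K)/2$ and fix $y$. Set $N(s):=\sum_kw_k'\ind_{\{s\le\varphi_k(y)\}}$ and $a:=\{\sum_kw_k'\varphi_k(y)^2\}^{1/2}$. Then $N\le1$, $N(s)=0$ for $s>a\sqrt{2K}$, and $\int_0^\infty2sN(s)\dd s=a^2$. By the Cauchy--Schwarz inequality,
\[
\int_0^\infty\sqrt{N(s)}\dd s\ \le\ a+a\Big(\int_a^{a\sqrt{2K}}\frac{\mathrm ds}{2s}\Big)^{1/2}=a\Big\{1+\frac12\sqrt{\log(2K)}\Big\}.
\]
We now integrate over $y$. Since $w\le2w'$ and $(\int a\dd y)^2\le Q^\circ$, we obtain $\Theta_\infty(w)^2\le\{4+\log(2K)\}Q^\circ$. Finally, the half-spaces have equal probabilities, so Proposition~\ref{prop:mix} gives $W-1=\Vm\ge\Vs=Q-1>0$. Thus $\Vm/\Vs\ge W/Q$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} By Proposition~\ref{prop:mix} we have $\Vm\le W-1$. If $\Vs\le v_0$, Lemma~\ref{lem:small} gives \eqref{eq:upper}, since $R(K,d)\ge1$. Otherwise $Q\le(1+1/v_0)\Vs$, and \eqref{eq:upper} follows from Lemma~\ref{lem:dyadic}. As $\log R(K,d)\ge c\nu$, we deduce that $\limsup\log\rho(K,d)/\log R(K,d)\le1$ when $\min(K,d)\to\infty$.

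\emph{Lower bound.} Fix $r'>0$. Applying Lemma~\ref{lem:transfer} to the families in the second part of Theorem~\ref{thm:renyi} gives
\[
\log\rho\big(\lceil e^{r'd'}\rceil,d'+1\big)\ \ge\ \{1-o(1)\}\,d'\,\mathcal E(r')\qquad\text{as }d'\to\infty .
\]
The function $\rho$ is nondecreasing in both arguments, because repeating a half-space or adding an unused coordinate does not change the regret. We choose $d':=\min\{d-1,\lfloor(\log K)/r'\rfloor\}$ and obtain
\[
\log\rho(K,d)\ \ge\ \{1-o(1)\}\,\mathcal E(r')\,\min\Big(d,\frac{\log K}{r'}\Big)\qquad\text{as }\min(K,d)\to\infty .
\]
It suffices to consider sequences along which $d^{-1}\log K$ has a limit $r\in[0,\infty]$. If $0<r<\infty$, we take $r'=r$. If $r=0$, we let $r'\to0$ and use $\mathcal E(r')/r'\to1/3$. If $r=\infty$, we let $r'\to\infty$ and use $\mathcal E(r')\to\frac12\log2$. In each case $\liminf\log\rho(K,d)/\log R(K,d)\ge1$. The half-spaces used have the common probability $\tail(t)$, with $t$ arbitrarily large.
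\end{proof}

\end{document}
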